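# NOISE VERSUS JUMPS OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression data with i.i.d.ing errors of unknown law, whose mean is a Lipschitz function plus a step function. Each step covers at least $L$ design points, and the jumps are otherwise unrestricted. We ask which features of the error law can still be recovered.

In the absence of the smooth part, the mean of any shift-invariant function of $L\ge2$ errors with a square integrable envelope has an unbiased estimator whose variance is $O(n^{-1})$, uniformly over all such step functions. For $L=2$ the estimator rests on an identity for five consecutive observations.

With the smooth part included, the error variance is estimable with mean squared error $O(n^{-1})$ when $L\ge2$ and the fourth moment is bounded. No polynomial in the data achieves this. Under a bounded moment of order $s>r$, the $r$th cumulant has the same minimax rate as for directly observed errors if $L\ge2$ for even $r$, or $L\ge3$ for odd $r$. For smaller $L$ it has no uniformly consistent estimator. If $L\to\infty$, however slowly, and the $2r$th powers of the errors are uniformly integrable, the jumps cost nothing to first order.

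*Key words and phrases.* Change-points, cumulants, difference-based estimator, exchangeability, minimax rate, minimum spacing, variance estimation.

## 1. Introduction

**1.1. Background.** A rough scatterplot may reflect noisy measurements or a mean that jumps. Müller and Stadtmüller (1999) separated these two sources at the level of second moments. When jumps keep a minimum distance from each other, the average squared difference at lag $k$ is approximately linear in $k$. The intercept determines the error variance $\sigma^2$, and the slope determines the sum $\gamma$ of squared jump sizes. For fixed $\gamma$ and steps much longer than $\sqrt n$, their variance estimator has asymptotic variance $(\mu_4-\sigma^4)/n$. Their test also needs the fourth moment $\mu_4$, whose estimator they justify for a fixed number of jumps.

Regression on the lag was developed for smooth means by Tong and Wang (2005) and Tong, Ma and Wang (2013). Difference estimators for step functions with dependent errors were studied by Tecuapetla-Gómez and Munk (2017).

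The closest work is that of Hao, Niu and Xiao (2023), who showed that steps of length two already permit unbiased estimation of $\sigma^2$. They arrange the data on a circle and consider equivariant unbiased quadratic estimators. For steps of length at least two, $\gamma\le wn\sigma^2$ and $n$ divisible by four, the minimax mean squared error in that class is

$$(\mu_4+4\sigma^4+8w\sigma^4)/n. \tag{1.1}$$

This is unbounded in the jump sizes. Estimators based on medians of differences resist large jumps, but they need a known error shape for calibration. For sparse means of arbitrary size and an unknown error law, Comminges, Collier, Ndaoud and Tsybakov (2021) found that the root-$n$ rate for $\sigma^2$ can be lost.

If the steps are known and have common length $L$, one is in the setting of Neyman and Scott (1948). Differences within a step then remove the levels, however large they are. For recovery of error laws from such replicates, compare Kotlarski (1967) and Horowitz and Markatou (1996). We ask whether a lower bound on the spacing can take the place of knowing the steps, for the variance and for the rest of the error law.

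**1.2. Model.** We observe

$$y_i=g(i/n)+\theta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

under the following assumptions.

**(A1)** $\theta\in\Theta_L$. This means that $\{1,\dots,n\}$ splits into runs of at least $L$ consecutive indices, on each of which $\theta$ is constant.

**(A2)** $|g(x)-g(x')|\le M|x-x'|$ for a fixed $M$.

**(A3)** The $\varepsilon_i$ are i.i.d. with unknown law $P$.

The runs and their levels are unknown, and no bound is placed on $\gamma$.

For a vector $z$, let $\rho(z)=\max_i z_i-\min_i z_i$. A *kernel of order $p$* is a Borel function $\phi$ on $\mathbf R^p$ that is unchanged when a constant is added to all arguments, and whose *envelope*

$$\phi^*(x)=\sup\{|\phi(z)|:\rho(z)\le x\}$$

is finite. Our targets are

$$\Psi(P)=E\phi(\varepsilon_1,\dots,\varepsilon_p). \tag{1.3}$$

We take $\phi$ symmetric, since symmetrization preserves $\Psi$ and does not increase $\phi^*$. A *polynomial kernel of degree $r$* is a kernel that is a homogeneous polynomial of degree $r\ge2$. Examples are $(z_1-z_2)^2/2$, which gives $\sigma^2$, and Fisher's $k$-statistics, which give the cumulants $\kappa_r$.

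We write $P^{(L)}$ for the law of $(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_L-\varepsilon_1)$. Constants $c$ may change from line to line and never depend on $n$ or $\theta$.

**1.3. Aims and overview.** For $2\le p\le L$ we construct estimators of (1.3) that are unbiased when $g\equiv0$ and whose summands are bounded by functions of the errors alone. They do not locate any jump. We also show that a feature of $P$ which is not determined by $P^{(L)}$ cannot be estimated.

Section 2 explains why the usual difference schemes fail. The estimators are defined in Section 3 and the results are stated in Section 4. Section 5 comments on their scope. Proofs are in Section 6, with technical lemmas in the Appendix.

## 2. A limitation of difference schemes

Let $g\equiv0$ and $\theta\in\Theta_2$. Of two adjacent differences, at least one contains no jump. Hence

$$-(y_{i+1}-y_i)(y_{i+2}-y_{i+1})$$

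has mean $\sigma^2$, and averaging gives the estimator behind (1.1). A jump $\Delta$, however, contributes $\Delta$ times a difference of errors. Discarding large terms introduces bias, because a large difference may come from the tail of $P$. Polynomials of higher degree offer no remedy.

**PROPOSITION 2.1.** *Let $g\equiv0$, let the errors be standard normal, and let $T$ be a polynomial in $y$ with $\sup_{\theta\in\Theta_L}ET^2<\infty$. Then $T$ depends only on the first $L$ and the last $L$ observations.*

**PROOF.** Fix $\theta\in\Theta_L$ and write $T(t\theta+z)=\sum_{j\le d}t^jT_j(z)$ with $T_d\not\equiv0$. Then $ET(t\theta+\varepsilon)^2\sim t^{2d}ET_d(\varepsilon)^2$ as $t\to\infty$, so $d=0$. Thus $T$ is invariant under translation by the linear span of $\Theta_L$. For $L<i\le n-L$, this span contains the $i$th unit vector, which is a difference of two single steps. □

## 3. Exact linear model and proposed estimators

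**3.1. A linear model for every kernel.** Let $H$ be a kernel of order $p$, not necessarily symmetric, with $2\le p\le L$. For positive integer lags $\mathbf k=(k_1,\dots,k_{p-1})$ with sum $|\mathbf k|\le L$, put

$$Z_{\mathbf k}=\frac1{n-L}\sum_{i=1}^{n-L}H(y_i,\,y_{i+k_1},\,y_{i+k_1+k_2},\dots,y_{i+|\mathbf k|}). \tag{3.1}$$

If $g\equiv0$ and the summands are integrable, then

$$EZ_{\mathbf k}=EH(\varepsilon_1,\dots,\varepsilon_p)+\sum_{j=1}^{p-1}\frac{k_j}{n-L}\,\beta_j. \tag{3.2}$$

Here, with a sum over all jumps $\Delta$,

$$\beta_j=\sum_\Delta E\{H(\varepsilon_1,\dots,\varepsilon_j,\varepsilon_{j+1}+\Delta,\dots,\varepsilon_p+\Delta)-H(\varepsilon_1,\dots,\varepsilon_p)\}.$$

To see this, note that the indices $\nu$ with $\theta_\nu\ne\theta_{\nu+1}$ lie in $[L,n-L]$ and are at least $L$ apart. Each summand therefore straddles at most one jump. Each jump falls between arguments $j$ and $j+1$ in exactly $k_j$ summands.

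For $H=(z_1-z_2)^2$, formula (3.2) is the model of Müller and Stadtmüller. Let $\mathbf1=(1,\dots,1)$, let $\mathbf e_j$ be the unit vectors, and put $\ell=L-p+1$. Extrapolating to zero lags, in the manner of Quenouille (1956), gives an unbiased estimator of the intercept:

$$\hat\Psi=Z_{\mathbf1}-\frac1\ell\sum_{j=1}^{p-1}\bigl(Z_{\mathbf1+\ell\mathbf e_j}-Z_{\mathbf1}\bigr). \tag{3.3}$$

For bounded $\phi$ we may take $H=\phi$. Unbounded kernels need a different choice.

**3.2. Kernels of order at least three.** The intercept depends only on the symmetrization of $H$. We may therefore concentrate $H$ on orderings of the arguments that a single jump cannot explain. Define

$$q(z)=\bigl(\min\{|z_1-z_2|,|z_2-z_3|\}-\rho(z)/4\bigr)_+,$$

and let $\bar q$ be its average over all permutations of the $p$ arguments.

Some permutation places the two extreme values first, with $z_2$ the one farther from $z_3$. Hence $\bar q\ge\rho/(4\,p!)$. The weight $\omega=q/\bar q$, set equal to $1$ on constant vectors, is thus bounded and has permutation average $1$. Put

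$$H=\phi\,\omega. \tag{3.4}$$

For $p\ge3$ our estimator is (3.3) with this $H$ and with $L$ replaced by $p$. The replacement is legitimate since $\Theta_L\subset\Theta_p$.

**3.3. Kernels of order two.** Now $\phi(z_1,z_2)=\psi(z_2-z_1)$ with $\psi$ even. The preceding construction needs steps of length three. For steps of length two we use five observations and weight each of their differences according to the positions of the remaining values.

Let $z\in\mathbf R^5$, let $z_a<z_b$, and let $t\in(z_a,z_b)$ differ from all $z_i$. Form a five-letter word $w_{ab}(t)$ as follows. Position $a$ receives the letter $X$, and position $b$ receives $Y$. Any other position $i$ receives $A$ if $z_i<t$ and $B$ if $z_i>t$.

We call $A,X$ *low* and $B,Y$ *high*. A letter is *isolated* if it has two neighbors and both are of the opposite kind.

Thresholds are weighted by

$$\lambda_{ab}(t)=\Bigl(\min_i|t-z_i|-\frac{z_b-z_a}{16}\Bigr)_+1\{z_a<t<z_b\}.$$

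The other three values cut $(z_a,z_b)$ into at most four intervals, so $\int\lambda_{ab}\ge\{(z_b-z_a)/16\}^2$. For a formal linear combination $W$ of words, let $W(w)$ be the coefficient of $w$, and set

$$T_W(z)=\sum_{a,b:\,z_a<z_b}\{\psi(z_b-z_a)-\psi(0)\}\,\frac{\int W(w_{ab}(t))\lambda_{ab}(t)\,dt}{\int\lambda_{ab}(t)\,dt}. \tag{3.5}$$

Words are multiplied by concatenation. On words, a star denotes the substitution $X\leftrightarrow Y$, $A\leftrightarrow B$. Put

$$U=A+B,\qquad S=AX-XA,\qquad [h]=AhX-XhA\quad(h=B,Y),$$

and define

$$\begin{aligned}
V_1&=SYA-AYS+XYAU+UAYX+[B]Y-B[Y],\\
V_2&=([B]-BS)YA-([Y]-YS)BA,\\
V_3&=B[Y]-[B]Y-Y[B]+[Y]B,\\
V_0&=V_1U-2V_2-V_3A,\qquad V=V_0+V_0^*.
\end{aligned} \tag{3.6}$$

By inspection, every word occurring in $V$ has an isolated letter. For $p=2$ our estimator is

$$H=\psi(0)+T_V,\qquad \hat\Psi=\frac1{n-4}\sum_{i=1}^{n-4}H(y_i,\dots,y_{i+4}). \tag{3.7}$$

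## 4. Main results

Assumptions (A1)–(A3) are in force throughout. The first result is nonasymptotic.

**THEOREM 4.1.** *Let $\phi$ be a kernel of order $p$, where $2\le p\le L$ and $n\ge2p+1$. Let $\hat\Psi$ be the estimator of Section 3.2 or 3.3, and put $R=8\rho(\varepsilon_1,\dots,\varepsilon_{p+3})$.*

*(i) If $g\equiv0$ and $E\phi^*(R)<\infty$, then for every $\theta\in\Theta_L$,*

$$E\hat\Psi=\Psi(P),\qquad \operatorname{var}\hat\Psi\le\frac{c_p}{n}\,E\phi^*(R)^2, \tag{4.1}$$

*where $c_p$ depends only on $p$.*

*(ii) If $\phi$ is a polynomial kernel of degree $r$ and $E|\varepsilon_1|^{2r}<\infty$, then for every $g$ satisfying (A2) and every $\theta\in\Theta_L$,*

$$E(\hat\Psi-\Psi(P))^2\le\frac{c_\phi}{n}\Bigl(E|\varepsilon_1|^{2r}+\frac{M^{2r}}n\Bigr). \tag{4.2}$$

In particular, for $g\equiv0$ there is an unbiased estimator of $\sigma^2$ with variance at most $c\mu_4/n$ on all of $\Theta_2$. The dependence on $w$ in (1.1) is thus a consequence of the restriction to quadratic estimators.

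The envelope bound is also informative for bounded kernels. For $g\equiv0$, the probability $\Pr(|\varepsilon_1-\varepsilon_2|>x)$ has an unbiased estimator with variance at most $cn^{-1}\Pr(|\varepsilon_1-\varepsilon_2|>x/8)$. This holds even if half of the observed differences contain jumps of size $x$.

For cumulants we obtain both the rate and the spacing that is needed. Let $\mathcal P_s$ be the set of laws with mean zero and $E|\varepsilon_1|^s\le1$, and let

$$\mathcal R_n=\inf_{\hat\kappa}\ \sup_{g,\ \theta\in\Theta_L,\ P\in\mathcal P_s}E|\hat\kappa-\kappa_r(P)|.$$

**THEOREM 4.2.** *Fix $L\ge1$, an integer $r\ge2$, and $s>r$. If $r$ is even and $L\ge2$, or $r$ is odd and $L\ge3$, then*

$$\mathcal R_n\asymp n^{-\min\{1/2,\;1-r/s\}}. \tag{4.3}$$

*This is also the minimax rate when the regression function is known to be constant. For the remaining values of $L$, $\mathcal R_n$ does not tend to zero.*

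For long steps the loss in the constant disappears as well. For $K\ge\max(3,2p)$, let $\phi_K$ be the $U$-statistic with kernel $\phi$ on $K$ arguments. Let $\omega$ be the weight of Section 3.2 for $K$ arguments, and let $\chi=\min\{1,(2-\rho/\tau)_+\}$ for $\tau>0$. Define

$$H_{K,\tau}=\phi_K\{\chi+(1-\chi)\omega\}. \tag{4.4}$$

Let $\hat\Psi_{K,\tau}$ be (3.3) for this kernel of order $K$, now with the actual $L$.

**THEOREM 4.3.** *Let $\phi$ be a polynomial kernel of order $p$ and degree $r$. Let $\mathcal P$ be a class of laws over which $|\varepsilon_1|^{2r}$ is uniformly integrable, and suppose $L\to\infty$ and $L/n\to0$. There are deterministic sequences $K_n,\tau_n$ such that*

$$\sup_{g,\ \theta\in\Theta_L,\ P\in\mathcal P}\ nE\Bigl(\hat\Psi_{K_n,\tau_n}-\Psi(P)-\frac1n\sum_{i=1}^n\zeta(\varepsilon_i)\Bigr)^2\to0, \tag{4.5}$$

*where $\zeta(x)=p\{E\phi(x,\varepsilon_2,\dots,\varepsilon_p)-\Psi(P)\}$.*

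This is the expansion of the $U$-statistic computed from the unobserved errors. The condition $L/n\to0$ is harmless, since a smaller $L$ can always be used. For $\sigma^2$ we recover the normal limit with variance $\mu_4-\sigma^4$ of Müller and Stadtmüller, with no bound on $\gamma$ and no required speed for $L\to\infty$.

The last result describes what can be estimated at all. It uses no moment conditions.

**THEOREM 4.4.** *Fix $L\ge2$. Let $\mathcal P$ be a weakly compact set of laws and $\Lambda$ a continuous map from $\mathcal P$ into a metric space. Then $\Lambda(P)$ has an estimator that is consistent in probability, uniformly in $g$, $\theta\in\Theta_L$ and $P\in\mathcal P$, if and only if*

$$P,Q\in\mathcal P,\quad P^{(L)}=Q^{(L)}\quad\Longrightarrow\quad\Lambda(P)=\Lambda(Q). \tag{4.6}$$

*If $L\ge3$ and the laws in $\mathcal P$ have mean zero and characteristic functions without zeros, then (4.6) holds for $\Lambda(P)=P$.*

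The uniqueness assertion at the end is classical in the theory of replicated measurements. What the theorem adds is that the replicates need not be identified.

## 5. Remarks on scope

The constants in Theorem 4.1 have not been optimized, and we make no claim about small-sample performance. When the jumps are moderate, quadratic estimators may well be preferable. The sequences in Theorem 4.3 come from a diagonal argument and depend on the class $\mathcal P$.

Some loss in the constant is unavoidable for bounded $L$. With normal errors and known steps of length $L$, the best unbiased estimator of $\sigma^2$ already has variance $2\sigma^4L/\{n(L-1)\}$.

The unbiasedness proof for (3.7) uses only exchangeability within steps. Suppose that $g\equiv0$ and the errors are independent, with laws $P_i$ that are constant on each step. Subject to integrability of the envelope, the $i$th summand of (3.7) then has mean $\{\Psi(P_{i+1})+\Psi(P_{i+2})\}/2$.

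## 6. Proofs of the main results

**6.1. Proof of Theorem 4.1.** Let $g\equiv0$. Every window used by $\hat\Psi$ satisfies the hypothesis of Lemma A2. Each summand is therefore bounded by $c_p\phi^*(8\rho(e))$, where $e$ is the vector of its at most $p+3$ errors. Lemma A3 with $a=2$ gives the variance bound.

For $p\ge3$, the symmetrization of (3.4) is $\phi$. Unbiasedness follows from (3.2).

Let $p=2$. Subtracting a constant, we may assume $\psi(0)=0$. Suppose first that $\psi$ is bounded. Consider a window $z$ of five observations and write $\psi_{ab}=\psi(z_a-z_b)$. Put

$$J=XYU+UXY-XUY+YXU+UYX-YUX,\qquad W_0=\tfrac12(JU+UJ)U.$$

The coefficient of a word in $W_0$ depends only on the two positions occupied by $X$ and $Y$. Hence

$$T_{W_0}=\tfrac12(\psi_{12}+\psi_{23}-\psi_{13})+\tfrac12(\psi_{23}+\psi_{34}-\psi_{24}).$$

If $z_1,z_2$ lie in the same step, then $E\psi_{23}=E\psi_{13}$ and $E\psi_{12}=\Psi(P)$. Otherwise $z_2,z_3$ lie in the same step, and the argument is symmetric. The second bracket is treated likewise, so $ET_{W_0}=\Psi(P)$.

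By Lemma A1, $V-W_0$ is a linear combination of elements $W$ that are antisymmetric in three consecutive positions. Permuting the coordinates of $z$ permutes the words in (3.5) and leaves the differences and threshold weights unchanged. So each such $T_W$ is antisymmetric in three consecutive observations. Two of the three lie in one step, and exchanging them preserves the law of $z$. Thus $ET_W=0$, and $ET_V=\Psi(P)$.

For unbounded $\psi$, apply this to $\psi1\{|\psi|\le N\}$ and let $N\to\infty$. Lemma A2 provides domination. This proves (i).

For (ii), the range of $g$ over a window is at most $cM/n$. By (A.3), removing $g$ changes a summand by at most

$$c\,\{\rho(e)+M/n\}^{r-1}M/n. \tag{6.1}$$

By Young's inequality, the second moment of (6.1) is at most $cn^{-2}(E|\varepsilon_1|^{2r}+M^{2r})$. Since $\phi^*(x)\le cx^r$, part (i) now gives (4.2). □

**6.2. Proof of Theorem 4.2.** *Upper bound.* For even $r$ let $u=\varepsilon_1-\varepsilon_2$, so that $\kappa_r(u)=2\kappa_r(P)$. For odd $r$ let $u=\varepsilon_1+\varepsilon_2-2\varepsilon_3$, so that $\kappa_r(u)=(2-2^r)\kappa_r(P)$.

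We have $Eu=0$. Each $Eu^j$, $2\le j\le r$, is a target (1.3) for a polynomial kernel, of order two in the even case and three in the odd case. Put $a=\min(2,s/r)$. The envelopes of these kernels are bounded in $L^a$ over $\mathcal P_s$. Unbiasedness, Lemma A3 and (6.1) show that each moment is estimated with expected absolute error $O(n^{1/a-1})$.

Clip the estimates to a fixed bounded interval containing all possible values of these moments. Then substitute them into the polynomial that expresses $\kappa_r(u)$ through moments. This polynomial is Lipschitz on bounded sets, which gives the upper bound.

*Lower bound.* We use constant regression functions. Let $P_0$ be uniform on $[-1/4,1/4]$, and let $\pi_r$ be its orthonormal polynomial of degree $r$. For large $n$, the law $(1+n^{-1/2}\pi_r)P_0$ belongs to $\mathcal P_s$. Its first $r-1$ moments agree with those of $P_0$, and its $r$th cumulant differs by a nonzero multiple of $n^{-1/2}$. The $\chi^2$ divergence between the $n$-fold products is $(1+1/n)^n-1<2$. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$.

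Next let $P_1=(1-\eta)P_0+\eta\delta_x$, where $\eta=1/(2n)$ and $\eta x^s=4^{-s}$. Its centered version belongs to $\mathcal P_s$, and its mean can be absorbed into the constant regression function. The $n$-fold products of $P_0$ and $P_1$ are at total variation distance at most $1/2$. The first $r$ moments of $P_1$ stay bounded, so

$$\kappa_r(P_1)-\kappa_r(P_0)=\eta x^r+O(\eta x^{r-1})\asymp n^{r/s-1}.$$

This completes the proof of (4.3).

*Smaller $L$.* For $L=1$, Lemma A4 applies to any two laws. For $L=2$ and odd $r$, take $P=(1+t\pi_r)P_0$ with a small fixed $t\ne0$, and let $Q$ be its reflection. Then $P^{(2)}=Q^{(2)}$, whereas $\kappa_r(Q)=-\kappa_r(P)\neq0$. In both cases Lemma A4 bounds $\mathcal R_n$ away from zero along multiples of $L$. □

**6.3. Proof of Theorem 4.3.** Fix $K$ and $\tau$. All bounds below are uniform in $g$, $\theta$ and $P$, and the $O$ terms may depend on $K$ and $\tau$.

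By Lemma A2, removing $g$ changes $Z_{\mathbf1}$ by $O(1/n)$ in $L^2$. It changes each $Z_{\mathbf1+\ell\mathbf e_j}$ by $O(L/n)$, and these terms carry the factor $1/\ell\sim1/L$. We may thus take $g\equiv0$.

The symmetrization of $H_{K,\tau}$ is $\phi_K$, so the estimator is now unbiased. It suffices to approximate its centered version, which we do in four steps.

First, by Lemmas A2 and A3, the correction term in (3.3) has variance $O(1/(nL^2))$.

Second, at most $Kn/L$ summands of $Z_{\mathbf1}$ straddle a jump. Replacing the observations by the errors therefore changes $Z_{\mathbf1}$ by a term of variance $O(1/(nL))$.

Third, $|H_{K,\tau}-\phi_K|\le c_K\rho^r1\{\rho>\tau\}$. Replacing $H_{K,\tau}$ by $\phi_K$ gives a change of variance at most $c_K\delta_K(\tau)/n$, where

$$\delta_K(\tau)=\sup_{P\in\mathcal P}E\bigl[\rho^{2r}1\{\rho>\tau\}\bigr],\qquad \rho=\rho(\varepsilon_1,\dots,\varepsilon_K).$$

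Uniform integrability gives $\delta_K(\tau)\to0$ as $\tau\to\infty$.

Fourth, the decomposition of Hoeffding (1948) yields

$$\phi_K(\varepsilon_i,\dots,\varepsilon_{i+K-1})-\Psi(P)=\frac1K\sum_{j=i}^{i+K-1}\zeta(\varepsilon_j)+\xi_i,$$

where $E\xi_i=0$ and $E\xi_i^2\le cK^{-2}$, with $c$ independent of $K$. Remainders whose indices differ by at least $K$ are independent, so their average has variance at most $c/(nK)$. In the sum of the linear parts, all but $O(L)$ of the $\zeta(\varepsilon_j)$ have coefficient one. Their average thus differs from $n^{-1}\sum\zeta(\varepsilon_j)$ by a term of variance $O(L/n^2)$.

For fixed $K$ and $\tau$, the upper limit of the left side of (4.5) is therefore at most $c/K+c_K\delta_K(\tau)$. This can be made arbitrarily small by choosing first $K$ and then $\tau$. A diagonal sequence proves the theorem. □

**6.4. Proof of Theorem 4.4.** Necessity follows from Lemma A4.

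For sufficiency, let $\Psi_t(P)$ be the characteristic function of $P^{(L)}$ at $t\in\mathbf R^{L-1}$. Apply (3.3) with $p=L$ to the real and imaginary parts of $\exp\{\mathrm i\sum_jt_j(z_{j+1}-z_1)\}$. These kernels are bounded and have Lipschitz constant at most $c|t|$. By (3.2) and Lemma A3,

$$E|\hat\Psi_t-\Psi_t(P)|^2\le c/n+c|t|^2/n^2.$$

Let $\|\cdot\|$ be the $L^2$ norm in $t$ under the standard normal law. From a countable dense subset of $\mathcal P$, choose the first $\hat P$ that minimizes $\|\hat\Psi_\cdot-\Psi_\cdot(\hat P)\|$ to within $1/n$. Then

$$d(\hat P,P):=\|\Psi_\cdot(\hat P)-\Psi_\cdot(P)\|\le2\|\hat\Psi_\cdot-\Psi_\cdot(P)\|+1/n,$$

which tends to zero in probability, uniformly. The function $d$ is continuous on $\mathcal P^2$ and vanishes exactly when the difference laws agree. By compactness and (4.6), $\Lambda$ is uniformly continuous with respect to $d$. Hence $\Lambda(\hat P)$ is uniformly consistent.

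Finally, suppose $P^{(3)}=Q^{(3)}$, and let $v$ be the ratio of the two nonvanishing characteristic functions. Then $v(s)v(t)v(-s-t)=1$. Taking $t=0$ gives $v(-s)=1/v(s)$, and therefore $v(s+t)=v(s)v(t)$ with $|v|=1$. By continuity $v(t)=e^{\mathrm ibt}$, and the zero means force $b=0$. □

## APPENDIX

**A.1. Technical lemmas.** For three letters, let $\operatorname{Alt}$ denote the signed sum of their six orderings. Write $W\sim W'$ if $W-W'$ is a linear combination of elements $w\operatorname{Alt}(\cdot,\cdot,\cdot)w'$, where $w,w'$ are words, possibly empty. This relation is preserved by multiplication and by the star. Quotients by such relations were studied by Berger (2001), but we need only a direct calculation.

**LEMMA A1.** $\tfrac12(JU+UJ)U\sim V$.

**PROOF.** For a high letter $h$, we have $\operatorname{Alt}(A,X,h)=Sh+hS-[h]$. Hence, for high letters $h$ and $h'$,

$$Sh+hS\sim[h],\qquad hh'S\sim Shh'+h[h']-[h]h'. \tag{A.1}$$

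The second relation follows by applying the first twice.

Write $J=J_A+J_A^*$, where $J_A$ is $J$ with $A$ in place of $U$. Then $J_A=SY-YS+XYA+AYX$. By (A.1),

$$\tfrac12J_A\sim SY+XYA\qquad\text{and}\qquad\tfrac12J_A\sim-YS+AYX.$$

Use the first form in $J_AU$ and the second in $UJ_A$. Since $S^*=BY-YB$, we obtain

$$\begin{aligned}
\tfrac12(J_AU+UJ_A)&\sim SYB-BYS+SYA-AYS+XYAU+UAYX\\
&\sim V_1-SS^*,
\end{aligned}$$

where the last step applies (A.1) to $BYS$. Adding the starred relation and multiplying by $U$ gives

$$\tfrac12(JU+UJ)U\sim(V_1+V_1^*)U-(SS^*+S^*S)U.$$

Again by (A.1), $S^*S\sim SS^*+V_3$ and $SS^*A=SBYA-SYBA\sim V_2$. Therefore

$$(SS^*+S^*S)A\sim2V_2+V_3A.$$

The element $(SS^*+S^*S)B$ is the star of the left side. Substituting both relations proves the lemma. □

**LEMMA A2.** *Let $H$ be given by (3.4), and let $\vartheta$ satisfy $\vartheta_1=\vartheta_2$ or $\vartheta_2=\vartheta_3$. Alternatively, let $H$ be given by (3.7), and let each of $\vartheta_2,\vartheta_3,\vartheta_4$ equal one of its neighbors. Then for all vectors $e$,*

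$$|H(\vartheta+e)|\le c_p\,\phi^*(8\rho(e)). \tag{A.2}$$

*If $\phi$ is a polynomial kernel of degree $r$, then for all $e,e'$,*

$$|H(\vartheta+e)-H(\vartheta+e')|\le c_\phi\{\rho(e)+\rho(e')\}^{r-1}\rho(e-e'). \tag{A.3}$$

*For polynomial $\phi$, both bounds hold for $H_{K,\tau}$ under the first hypothesis on $\vartheta$, with $\rho(e)+\tau$ in place of $\rho(e)$ and with constants depending also on $K$.*

**PROOF.** Put $z=\vartheta+e$. In the first case, $\min\{|z_1-z_2|,|z_2-z_3|\}\le\rho(e)$. So $\omega(z)=0$ whenever $\rho(z)>4\rho(e)$, which gives (A.2).

In the second case, suppose the $(a,b)$ term of $T_V(z)$ is nonzero. For some $t$ with $\lambda_{ab}(t)>0$, the word $w_{ab}(t)$ then has an isolated letter, say at position $i$. Both $z_{i-1}$ and $z_{i+1}$ lie on the other side of $t$ from $z_i$. All values are at distance at least $(z_b-z_a)/16$ from $t$, so

$$|z_i-z_{i\pm1}|\ge(z_b-z_a)/8.$$

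One of these two differences is free of $\vartheta$. Thus $z_b-z_a\le8\rho(e)$, which gives (A.2).

For (A.3), write $D(z)=\rho(z)$ in the first case. In the second case, treat each term of (3.5) separately and write $D(z)=(z_b-z_a)_+$. We claim that the weight multiplying the polynomial has local Lipschitz constant at most $c/D$ where $D>0$.

For $\omega$ this holds because $q$ is Lipschitz and $\bar q\ge c\rho$. For the ratio of integrals in (3.5), perturb $z$ by at most $\delta\le D/100$ in each coordinate. This changes $\lambda_{ab}$ by at most $2\delta$, on an interval of length at most $2D$. It does not change the word at any $t$ where either version of $\lambda_{ab}$ is positive. Since $\int\lambda_{ab}\ge(D/16)^2$, the ratio changes by at most $c\delta/D$.

Each term is therefore bounded by $cD^r$ and has local Lipschitz constant at most $cD^{r-1}$. Now move along $e_t=(1-t)e+te'$. By shift invariance, we may assume that $e'-e$ has maximum norm at most $\rho(e-e')$. The term vanishes on the open set of $t$ where $D(\vartheta+e_t)>8\rho(e_t)$. Elsewhere its derivative is, almost everywhere, at most $c\rho(e_t)^{r-1}\rho(e-e')$ in absolute value. Integration gives (A.3).

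Finally, $H_{K,\tau}(z)$ vanishes when $\rho(z)>\max\{2\tau,4\rho(e)\}$, and $\chi$ has local Lipschitz constant at most $c/\rho$. The same argument applies. □

**LEMMA A3.** *Let $I$ be a set of at most $d$ integers. For $i=1,\dots,N$, let $\xi_i$ be a centered function of the errors with indices in $i+I$. Then for $1\le a\le2$,*

$$E\Bigl|\sum_i\xi_i\Bigr|^a\le c_d\sum_iE|\xi_i|^a.$$

**PROOF.** Each set $i+I$ meets fewer than $d^2$ of the others. Greedy coloring splits the $\xi_i$ into at most $d^2$ groups of independent variables. For independent centered variables the inequality holds with constant $2$ [von Bahr and Esseen (1965)]. Apply this in each group and use the triangle inequality. □

**LEMMA A4.** *Suppose that $P^{(L)}=Q^{(L)}$, a condition that is void for $L=1$. Let $g\equiv0$ and let $L$ divide $n$. For every test between $P$ and $Q$, the suprema over $\Theta_L$ of the two error probabilities sum to at least one.*

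**PROOF.** Give consecutive blocks of length $L$ independent levels, uniform on $[-b,b]$. A block with level $u$ is equivalent to the vector

$$(u+\varepsilon_1,\ \varepsilon_2-\varepsilon_1,\dots,\varepsilon_L-\varepsilon_1).$$

Conditioning on the errors shows that its law is within total variation distance $E\min\{1,|\varepsilon_1|/(2b)\}$ of the product of the uniform law and $P^{(L)}$. The same holds under $Q$. For fixed $n$, the distance between the two mixtures therefore tends to zero as $b\to\infty$. □

## REFERENCES

BERGER, R. (2001). Koszulity for nonquadratic algebras. *J. Algebra* **239** 705–734.

COMMINGES, L., COLLIER, O., NDAOUD, M. and TSYBAKOV, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49** 1347–1377.

HAO, N., NIU, Y. S. and XIAO, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* **17**. arXiv:2108.09431.

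HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HOROWITZ, J. L. and MARKATOU, M. (1996). Semiparametric estimation of regression models for panel data. *Rev. Econom. Stud.* **63** 145–168.

KOTLARSKI, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

MÜLLER, H.-G. and STADTMÜLLER, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27** 299–337.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

QUENOUILLE, M. H. (1956). Notes on bias in estimation. *Biometrika* **43** 353–360.

TECUAPETLA-GÓMEZ, I. and MUNK, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Statist.* **44** 346–368.

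TONG, T., MA, Y. and WANG, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19** 1839–1854.

TONG, T. and WANG, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* **92** 821–830.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
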